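# Exact errors of finely binned objective functions for linear-nonlinear models with Gaussian stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevant stimulus dimension of a neuron is often estimated by maximizing a divergence between histograms of stimulus projections. We find the exact error of the global maximizer when the stimulus dimensionality $D$ is proportional to the number of spikes $N$. We assume white Gaussian stimuli, one relevant dimension, a bounded Lipschitz nonlinearity, and equal bins of width $h\to0$ with $Nh\to\infty$. The ratio $D/N$ tends to a limit in $(0,1)$, outside a countable set. Either the stimulus distribution is known, or it is also binned and spikes are sufficiently rare.

Let $\sqrt{q_*}$ be the largest projection on the true dimension that any method can achieve. Information maximization achieves exactly $q_*$, the same as a random draw from the posterior distribution. Its squared error is therefore twice the minimal risk. Every Rényi divergence of order $0<\alpha<1$ gives the same projection. Every order $\alpha>1$, including least squares, gives projection zero. For $\alpha\le1$ we also find the maximal value of the objective up to a vanishing error. When $q_*>0$, the training projections of these maximizers recover the true spike-triggered distribution, although the estimated dimension remains inaccurate.

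## 1 Introduction

In the simplest linear-nonlinear model, a neuron responds to a stimulus $s\in\mathbb R^D$ through one projection:

$$P(\text{spike}\mid s)=P(\text{spike})\,g(s\cdot\hat e). \tag{1}$$

Neither the unit vector $\hat e$ nor the function $g$ is known. One can estimate $\hat e$ by searching for the direction along which spike-triggered stimuli differ most from the whole ensemble [1, 2]. With histograms and the Kullback-Leibler divergence, this is the method of maximally informative dimensions. It coincides with maximum likelihood over piecewise constant nonlinearities [3], and it is a form of entropy-based projection pursuit [4].

Sharpee [5] compared the Rényi divergences as objectives for this search. An expansion for large spike numbers showed that information has the smallest error among them. The range $0.1\lesssim D/N\lesssim1$, where the expansion need not apply, was studied by simulation. The question of whether other divergences could do better was left open.

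Much has been learned about proportional $D$ and $N$. For a known nonlinearity, the accuracies of posterior sampling and of optimal estimation were predicted by the replica method [6] and established for generalized linear models in [7]. Bickel, Kur and Nadler [8] showed that pure noise has non-Gaussian projections in this regime. Montanari and Zhou [9] bounded how far from Gaussian they can be; their bound already contains a term of the form $(D/N)\ln(1/h)$ at resolution $h$. For a fixed nonconvex loss there are now results on message-passing algorithms [10], and formulas and bounds for the free energy [11, 12]. These results do not determine the error of the histogram method, whose loss is fitted to the data and becomes arbitrarily rough as the bins are refined.

Here we determine that error for Gaussian stimuli and fine bins, for every Rényi order. The outcome differs from the large-sample ranking. All orders up to 1 have the same error, all orders above 1 fail, and information maximization loses a factor of two that persists as $D/N\to0$.

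The informal reason is as follows. The bin edges cut the sphere of trial directions into exponentially many cells. A cell shows an accidental excess $t$ of fine-scale information with probability about $e^{-Nt}$. A region with $e^{Nt}$ times more volume thus gains $t$ from its luckiest cell. Volume and likelihood are then traded at the same rate as in Bayes' rule.

## 2 Binned Divergences as Objective Functions

Let $P$ be the standard normal law on $\mathbb R$. Let $g\ge0$ be bounded and Lipschitz with $\int g\,dP=1$, and put $Q=gP$. The spike-triggered stimuli $s_1,\dots,s_N$ are independent, with density $g(s\cdot\hat e)$ relative to the standard Gaussian law on $\mathbb R^D$. They form the rows of a matrix $S$. The bins are $[hb-h/2,\,hb+h/2)$ for $b\in\mathbb Z$. Throughout,

$$D/N\to\gamma\in(0,1),\qquad h\to0,\qquad Nh\to\infty. \tag{2}$$

The last two conditions are the usual ones for consistency of a histogram.

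For a unit vector $v$, let $\nu_v$ be the empirical law of the projections $s_i\cdot v$. The objectives are

$$\hat I_\alpha[v]=\frac1{\alpha-1}\ln\sum_b\nu_v(b)^\alpha P(b)^{1-\alpha},\qquad 
\hat I_1[v]=\sum_b\nu_v(b)\ln\frac{\nu_v(b)}{P(b)}. \tag{3}$$

They are nondecreasing in $\alpha$. The logarithm does not affect the maximizers, so $\alpha=2$ is the least-squares fit of [5].

For a law $\mu$ and $q\in[0,1]$, write $\mu_q$ for the law of $\sqrt q\,Y+\sqrt{1-q}\,Z$, where $Y\sim\mu$ and $Z\sim P$ are independent. If $\mu=wP$, then $\mu_q=w_qP$, with $w_q(x)=\mathbb E\,w(\sqrt q\,x+\sqrt{1-q}\,Z)$. A direction whose squared projection on $\hat e$ is $q$ carries information

$$I(q)=\int g_q\ln g_q\,dP$$

per spike. This function is continuous and nondecreasing. Define

$$\Phi(q)=I(q)+\frac\gamma2\big[q+\ln(1-q)\big],\qquad \Phi_*=\max_{0\le q<1}\Phi(q)\ge0 .$$

**We assume that the maximizer $q_*$ is unique.** This excludes at most countably many $\gamma$, because two maximizers give two different subgradients of the convex function $\gamma\mapsto\Phi_*$. Finally, with $H$ the binary entropy in nats, put

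$$c_N=\frac DN\ln\frac{\sqrt{2\pi}}h+H(\gamma).$$

**Theorem 1.** *Under these assumptions, let $\hat v$ be any global maximizer of $\hat I_\alpha$. If $0<\alpha\le1$, then in probability:*

*(a) $|\hat v\cdot\hat e|\to q_*$.*

*(b) $\hat I_\alpha[\hat v]-c_N\to\Phi_*$.*

*(c) If $q_*>0$ and the sign is chosen so that $\hat v\cdot\hat e\ge0$, then $\nu_{\hat v}\to Q$ weakly.*

*If $\alpha>1$, then $\hat v\cdot\hat e\to0$ in probability.*

To interpret $q_*$ we need the following benchmark. It is the version of the results of [6, 7] appropriate to spike-triggered data.

**Proposition 1.** *Let $\hat e$ be uniform on the sphere and let $g$ be known. A draw $u$ from the posterior satisfies $|u\cdot\hat e|\to q_*$. The largest $\mathbb E|v\cdot\hat e|$ over unit-length estimators tends to $\sqrt{q_*}$. The smallest risk $\mathbb E\min_\pm|v\pm\hat e|^2$ over estimators of any length tends to $1-q_*$.*

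The risk of information maximization tends to $2(1-q_*)$, twice this minimum. It nevertheless attains a nonzero projection whenever any method can.

In practice the denominator in (3) is also a histogram. Suppose $T$ independent standard Gaussian stimuli are shown, and each elicits a spike according to (1) with $P(\text{spike})=\bar p$. Suppose that $D/(T\bar p)\to\gamma$, and let $\hat P_v$ be the empirical law of all $T$ projections.

**Theorem 2.** *If $\ln(1/h)\ll\ln(1/\bar p)\ll D$, then all of Theorem 1 remains true with $P(b)$ replaced by $\hat P_v(b)$ in (3).*

Theorem 1 also covers many non-polynomial divergences $\sum_bP(b)f\big(\nu_v(b)/P(b)\big)$. Let $f(0)=0$, and let $f$ be $C^2$ on $(0,\infty)$ with $tf'>f$. Define the local order $\alpha_f(t)=t^2f''/(tf'-f)$. For a Rényi divergence it is the constant $\alpha$.

**Corollary.** *If $0<\inf\alpha_f\le\sup\alpha_f\le1$, the maximizers of this divergence satisfy (a) and (c). If $\inf\alpha_f>1$, their projection on $\hat e$ tends to zero.*

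## 3 Illustration for a model suppressed cell

Consider a cell whose firing is suppressed by one feature, so that $Q$ is centered normal with variance $1-\theta$, where $0<\theta<1$. Then $I(q)=-\frac12[\theta q+\ln(1-\theta q)]$. Differentiating $\Phi$ gives

$$q_*=\frac{\theta^2-\gamma}{\theta(\theta-\gamma)}\quad\text{if }\gamma<\theta^2,\qquad q_*=0\quad\text{otherwise}.$$

For $\theta=3/4$ the limiting projections on $\hat e$ are as follows.

| $D/N$ | best possible | information, or any $\alpha<1$ | least squares, or any $\alpha>1$ |
|---|---|---|---|
| 0.10 | 0.974 | 0.949 | 0 |
| 0.25 | 0.913 | 0.833 | 0 |
| 0.50 | 0.577 | 0.333 | 0 |

In the last row, fresh spike-triggered stimuli projected on the maximally informative dimension have variance $11/12$, so the suppression is barely visible. By Theorem 1(c), the training projections converge weakly to the true law, which has variance $1/4$. This convergence concerns cumulative distributions and does not hold bin by bin.

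The loss does not disappear for small $\gamma$. Take any $g$ whose Fisher information $\mathcal F=\int g'^2/g\,dP$ is finite and positive. As $\gamma\to0$ we have $q_*\to1$, and

$$I'(q)=\frac1{2q}\int \frac{(g_q')^2}{g_q}\,dP\to\frac{\mathcal F}2\quad\text{as }q\to1 .$$

The equation $\Phi'(q_*)=0$ then gives

$$1-q_*\sim\frac\gamma{\mathcal F},\qquad 1-\sqrt{q_*}\sim\frac\gamma{2\mathcal F}.$$

The second expression is the prediction of [2, 5] for information maximization. The finely binned global maximizer has twice that error.

## 4 Derivation of the Errors with Finite Data

We write "whp" for "with probability tending to one". Constants $C$ depend only on $g$ and $\gamma$, and in Lemma 1 also on $\psi$. Terms $o(N)$ may depend on other fixed parameters, but are uniform over directions and histograms. The uniform probability measure on the sphere is $\sigma$, the ball of radius $r$ in $\mathbb R^D$ is $B_r$, and $|\cdot|$ applied to a set is its volume.

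For $m<0$, let $Q_m$ be the mirror image of $Q_{|m|}$. Let $d$ be the bounded-Lipschitz distance between laws. It is at most the $L^1$ distance.

### 4.1 Smooth likelihoods

Our first lemma says that Gardner's replica-symmetric expression [13] is an upper bound. Much stronger bounds of this kind are now known [11, 12]. We give a short proof of the form we need. It combines Mourrat's use of a maximizing parameter [14] with two of the Ghirlanda-Guerra identities [15].

**Lemma 1.** *Let $\psi$ be smooth and bounded with bounded derivatives. Let $\mathcal I\subset[-1,1]$ be an interval of positive length, and let $\varepsilon>0$. Whp,*

$$\frac1N\ln\int_{u\cdot\hat e\in\mathcal I}e^{\sum_i\psi(s_i\cdot u)}d\sigma\le\sup_{m\in\mathcal I}\Big\{\int\ln(e^\psi)_{|m|}\,dQ_m+\frac\gamma2\big[|m|+\ln(1-|m|)\big]\Big\}+\varepsilon .$$

*Proof.* Fix $m\in(-1,1)$, and put $q=|m|$ and $\rho=q/(1+q)$. Let $w$ be uniform on the unit sphere of $\hat e^\perp$. Take independent standard Gaussian vectors $z,z'\in\mathbb R^N$ and $\xi\in\hat e^\perp$. For $t\in[0,1]$ define

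$$x_i=m\,s_i\cdot\hat e+\sqrt{1-m^2}\Big[\sqrt t\,s_i\cdot w+\sqrt{1-t}\,\big(\sqrt\rho\,z_i+\sqrt{1-\rho}\,z_i'\big)\Big],$$

$$X=\sqrt N\,\xi\cdot w,\qquad \mathcal Z=\mathbb E_{w,z'}\,e^{\sum_i\psi(x_i)+\lambda X},\qquad F(t,\lambda)=N^{-1}\mathbb E\ln\mathcal Z .$$

For bounded $\lambda$, bounded differences in the rows and Gaussian concentration in $\xi$ give $\mathbb E|\ln\mathcal Z-NF|\le C\sqrt N$.

Let $\langle\cdot\rangle$ denote the average over independent copies of $(w,z')$ drawn from the Gibbs measure. Put

$$R_{jl}=w^j\cdot w^l,\qquad A_{jl}=N^{-1}\sum_i\psi'(x_i^j)\psi'(x_i^l).$$

Write $\bar R=\mathbb E\langle R_{12}\rangle$ and $\bar A=\mathbb E\langle A_{12}\rangle\ge0$. Gaussian integration by parts gives

$$\partial_tF=-\tfrac12(1-m^2)\,\mathbb E\langle A_{12}(R_{12}-\rho)\rangle,\qquad\partial_\lambda F=\lambda(1-\bar R). \tag{4}$$

For each $t$, choose $\lambda\in\mathbb R$ to maximize $F-(1-\rho)\lambda^2/2+\varepsilon\lambda$. Since $F$ is even in $\lambda$ and grows at most linearly, this $\lambda$ is bounded and nonnegative. Stationarity gives $\lambda(\bar R-\rho)=\varepsilon$. Hence $\lambda\ge\varepsilon$ and $\bar R>\rho$.

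Let $X_0=N\partial_\lambda F$. For $0<\delta\le1$, Jensen's inequality gives

$$\delta\langle|X-X_0|\rangle\le\ln2+\max_\pm\big[\ln\mathcal Z(\lambda\pm\delta)-\ln\mathcal Z(\lambda)\mp\delta X_0\big].$$

By maximality of $\lambda$ and concentration, the right side has mean at most $N\delta^2/2+C\sqrt N$. Taking $\delta=N^{-1/4}$ yields $\mathbb E\langle|X-X_0|\rangle\le CN^{3/4}$.

Let $f$ be a bounded function of $n$ copies that does not involve $\xi$. Integrating $\mathbb E\langle fX^1\rangle$ by parts in $\xi$ and comparing with $X_0\mathbb E\langle f\rangle$ gives

$$n\,\mathbb E\langle fR_{1,n+1}\rangle=\bar R\,\mathbb E\langle f\rangle+\sum_{l=2}^n\mathbb E\langle fR_{1l}\rangle+O(N^{-1/4}/\varepsilon).$$

Use this with $(n,f)=(2,A_{12})$ and $(3,A_{23})$. It follows that

$$\mathbb E\langle A_{12}R_{12}-2A_{12}R_{13}+A_{12}R_{34}\rangle=\tfrac13\big(\mathbb E\langle A_{12}R_{12}\rangle-\bar A\bar R\big)+o(1).$$

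The left side is the mean squared Frobenius norm of the Gibbs covariance between $w$ and $(\psi'(x_i)/\sqrt N)_i$. It is therefore nonnegative. By (4), $\partial_tF\le o(1)$ at the chosen $\lambda$, uniformly in $t$.

The maximum over $\lambda$ is Lipschitz in $t$, and almost everywhere its derivative equals this $\partial_tF$. Thus

$$F(1,0)\le\max_{|\lambda|\le C}\big[F(0,\lambda)-(1-\rho)\lambda^2/2\big]+C\varepsilon+o(1).$$

At $t=0$ the integral factorizes. Uniformly for bounded $\lambda$,

$$F(0,\lambda)\to\int\ln(e^\psi)_q\,dQ_m+\sup_{|y|<1}\Big[\lambda\sqrt\gamma\,y+\frac\gamma2\ln(1-y^2)\Big].$$

Subtract $(1-\rho)\lambda^2/2$ from the last term and maximize over $\lambda$, then over $y$. The result is

$$\frac\gamma2\Big[\frac\rho{1-\rho}+\ln(1-\rho)\Big]=\frac\gamma2\big[q-\ln(1+q)\big].$$

The density of $u\cdot\hat e$ is proportional to $(1-m^2)^{(D-3)/2}$, which adds $\frac\gamma2\ln(1-q^2)$. By concentration, this is the claimed bound at one value of $m$.

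On the event $\|S\|\le C\sqrt N$, the function $m\mapsto N^{-1}\ln\mathcal Z(1,0)$ has a deterministic modulus of continuity. Small neighborhoods of $\pm1$ are negligible because $\psi$ is bounded. A finite grid of values of $m$ therefore suffices. ∎

Suppose $wP$ is a probability law and $e^\psi\le w+3\delta$. Pinsker's inequality, applied to the density $(w_{|m|}+3\delta)/(1+3\delta)$, gives

$$\int\ln(e^\psi)_{|m|}\,dQ_m\le I(|m|)-\tfrac12d\big(Q_m,w_{|m|}P\big)^2+15\delta. \tag{5}$$

**Lemma 2.** *The likelihood $L=\int\prod_ig(s_i\cdot u)\,d\sigma$ satisfies $N^{-1}\ln L\to\Phi_*$ in probability. Uniqueness of $q_*$ is not needed.*

*Proof.* Lemma 1 and (5), with $g\le e^\psi\le g+3\delta$, give the upper bound whp. Also $L\le\|g\|_\infty^N$. It is therefore enough to prove $\mathbb E\ln L\ge N\Phi_*-o(N)$. For uniform $\hat e$ we have $\mathbb E\ln L=NI(1)-\mathrm{MI}(\hat e;S)$, where MI is mutual information.

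We use the main theorem of [7], specialized to a Gaussian prior and binary responses. Let $\vartheta$ be centered Gaussian with covariance $\mathrm{Id}/D$, and let $T/D\to\tau$. Let each of $T$ independent standard Gaussian stimuli elicit a spike with probability $\pi(s\cdot\vartheta)$, with $\pi$ continuous. Then

$$\frac1D\mathrm{MI}(\vartheta;\text{responses}\mid\text{stimuli})\to\min_q\Big\{\tau\int\big[H(\pi_q)-H(\pi)\big]dP-\tfrac12\big[q+\ln(1-q)\big]\Big\}.$$

Take $\pi=\delta g$ and $T=\lceil(1+\delta)N/\delta\rceil$. Expanding $H$ shows that this mutual information is $N[I(1)-\Phi_*+O(\delta)]+o(N)$.

Now replace $\vartheta$ by $\hat e=\vartheta/|\vartheta|$. Since $g$ is Lipschitz, the two response vectors can be coupled to differ in $o(N)$ places on average. Their entropies, given the stimuli or given also $\vartheta$, then differ by $o(N)$.

In the new experiment the number of spikes is independent of $\hat e$ and is at least $N$ whp. On that event, the first $N$ spike-triggered stimuli have the law of $S$. Data processing gives $\mathrm{MI}(\hat e;S)\le N[I(1)-\Phi_*+O(\delta)]+o(N)$. Let $\delta\to0$. ∎

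*Proof of Proposition 1.* Lemmas 1 and 2, with (5), give $|u\cdot\hat e|\to q_*$. Given the data, $\hat e$ is itself a posterior draw. So $|u\cdot u'|\to q_*$ for two independent draws.

Expand $u$ in the eigenbasis of its posterior second-moment matrix, in order of decreasing eigenvalue. The coordinates beyond the $j$th contribute at most $1/j$ to $u\cdot u'$ in mean square. Along any sequence of posteriors with $|u\cdot u'|\to q_*$, a subsequential limit $y\in\ell^2$ of the coordinates therefore satisfies $|y\cdot y'|=q_*$ almost surely.

By continuity this holds for all pairs in the support, including $y=y'$. Equality in the Cauchy-Schwarz inequality gives $y=\pm y_0$ with $|y_0|^2=q_*$. The ordering puts $y_0$ on the first axis.

Thus the top eigenvalue tends to $q_*$, and its eigenvector $v_1$ satisfies $|v_1\cdot\hat e|\to\sqrt{q_*}$. Every unit estimator has $\mathbb E(v\cdot\hat e)^2\le q_*+o(1)$. The squared distance from $\hat e$ to the line through $v$ is $1-(v\cdot\hat e)^2$. Hence the limiting minimal risk is $1-q_*$, and $\sqrt{q_*}\,v_1$ attains it. ∎

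### 4.2 Separating fine and coarse scales

Fix a small $\eta>0$ and put $a=\sqrt{1-\eta^2}$. Let $\tilde S=aS+\eta Z$, where $Z$ is an independent standard Gaussian matrix. The rows $\tilde s_i$ are spike-triggered stimuli for the nonlinearity $\tilde g=g_{a^2}$. Define $G$ by

$$S=a\tilde S+\eta G .$$

Let $\mathbb P_0$ be the law under which $\tilde S$ keeps its distribution and $G$ is an independent standard Gaussian matrix. The true law has density $\prod_ig(s_i\cdot\hat e)/\tilde g(\tilde s_i\cdot\hat e)$ relative to $\mathbb P_0$. Under the true law, the logarithm of this density divided by $N$ tends to $I(1)-I(a^2)$.

Given $\varepsilon>0$, this limit is below $\varepsilon/2$ for all small $\eta$. Markov's inequality under $\mathbb P_0$ then shows that any nonnegative function $Y$ of $(\tilde S,G)$ satisfies

$$Y\le e^{\varepsilon N}\,\mathbb E_0[Y\mid\tilde S]\quad\text{whp under the true law}. \tag{6}$$

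To count bin patterns, put

$$r=h\ln(1/h),\qquad\mathcal K=[-h/2,h/2]^N+SB_r,\qquad V=h^Nr^De^{Nc_N}.$$

**Lemma 3.** *There is an event $\mathcal G$, holding whp, on which:*

- *$\|S\|,\|\tilde S\|,\|G\|\le C\sqrt N$;*
- *$|\mathcal K|=Ve^{o(N)}$;*
- *every fiber $\{\Delta:y+S\Delta\in\mathcal K\}$ has volume at most $|B_r|e^{o(N)}$.*

*Proof.* In a basis starting with $\hat e$, the matrix $S$ is a Gaussian matrix with one independent column added. Whp the distance of that column from the span of the others is of order $\sqrt N$. The standard Gaussian singular value bounds then give the norm estimates. Since $\gamma<1$, they also give $s_{\min}(S)\ge\sqrt N/C$.

A fiber of the cube thus has diameter at most $Ch$. A nonempty fiber of $\mathcal K$ contains a ball of radius $r$ and lies in a ball of radius $r+Ch$. Its volume is $|B_r|e^{o(N)}$.

Fubini's theorem and the formula for the volume of a projected cube [16] now give

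$$|\mathcal K|=e^{o(N)}\,|B_r|\,h^{N-D}\sum_{|J|=D}|\det S_J|,$$

where $S_J$ consists of the rows in $J$. By Gram-Schmidt, $(\det S_J)^2$ is distributed as $|S_J\hat e|^2\prod_{j<D}\chi_j^2$, with independent factors. It is $D!\,e^{o(N)}$ both in mean and whp.

Apply Markov's inequality to the sum, and to the fraction of minors that are atypically small. Whp the sum is $\binom ND\sqrt{D!}\,e^{o(N)}$. Finally, $|B_1|\sqrt{D!}=(2\pi)^{D/2}e^{o(N)}$. ∎

The set $\mathcal K$ depends only weakly on any single projection of $G$. For a fixed unit vector $u$, put

$$\zeta=Gu,\qquad S'=S-\eta\zeta u^{\mathsf T},\qquad\mathcal K'=(1+1/N)[-h/2,h/2]^N+S'B_r .$$

Under $\mathbb P_0$, the vector $\zeta$ is standard Gaussian and independent of $(\tilde S,S')$. Let $\mathcal T=[-r,r]\cap N^{-4}\mathbb Z$. On $\mathcal G$,

$$\mathcal K\subset\bigcup_{\tau\in\mathcal T}(\mathcal K'+\tau\eta\zeta),\qquad|\mathcal K'|\le Ve^{o(N)},\qquad\sup_{y\in\mathcal K'}|y|\le Cr\sqrt N. \tag{7}$$

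For the inclusion, round $u\cdot\Delta$ in the identity $S\Delta=S'\Delta+(u\cdot\Delta)\eta\zeta$. The rounding error is below $h/(2N)$. The same argument in reverse covers $\mathcal K'$ by $|\mathcal T|$ translates of $(1+2/N)\mathcal K$, which bounds its volume. The last two conditions in (7) do not involve $\zeta$, so we may keep them while averaging over $\zeta$.

### 4.3 Upper bound on the objectives

Let $\mathcal M$ be the weakly compact set of laws with second moment at most a large constant $C_0$. Define

$$\Psi(m,\mu)=\max\Big\{\Phi(|m|)-\tfrac12d\big(Q_m,\mu_{|m|}\big)^2,\,-1\Big\}.$$

This function is uniformly continuous on $[-1,1]\times\mathcal M$. Put $w^\mu=d\mu_{a^2}/dP$.

**Lemma 4.** *Given $\varepsilon>0$, let $\eta$ be small enough. Whp, simultaneously for all $\mu\in\mathcal M$,*

$$\int e^{-N\Psi(u\cdot\hat e,\mu)}\prod_iw^\mu(\tilde s_i\cdot u)\,d\sigma\le e^{\varepsilon N}.$$

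*Proof.* The functions $w^\mu$ are smooth, equicontinuous on compact sets, and at most $\eta^{-1}e^{x^2/2}$. Fix $\delta>0$ and a large $x_0$. Choose a finite $\delta$-net of them on $[-x_0-1,x_0+1]$. Multiply each member by a smooth cutoff that is supported there and equals 1 on $[-x_0,x_0]$, and add $2\delta$.

This produces finitely many functions $e^\psi$. For each $\mu$, one of them satisfies

$$\delta\le e^\psi\le w^\mu+3\delta\ \text{ on }\mathbb R,\qquad e^\psi\ge w^\mu\ \text{ on }[-x_0,x_0].$$

Partition $[-1,1]$ into finitely many intervals on which every $\Psi(\cdot,\mu)$ varies by at most $\delta$. Fix one interval $\mathcal I$ and one $\psi$. Let $e^{NB}$ be the bound that Lemma 1 gives for $\tilde S$, with error $\delta$.

It remains to control projections beyond $x_0$. Write $x_i=\tilde s_i\cdot u$. Whp $\sum x_i^2\le C_0N$ for all $u$. For every $\mu$ assigned to $\psi$, the integral of $\prod w^\mu(x_i)$ over $\{u\cdot\hat e\in\mathcal I\}$ is then at most

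$$\sum_{|J|\le C_0N/x_0^2}\ \int_{u\cdot\hat e\in\mathcal I}\ \prod_{i\notin J}e^{\psi(x_i)}\prod_{i\in J}\frac{e^{x_i^2/2}}\eta\ \mathbf 1\Big\{\sum_{i\in J}x_i^2\le C_0N\Big\}\,d\sigma. \tag{8}$$

On the event of Lemma 1, the integral of the first product alone is at most $\delta^{-|J|}e^{NB}$. This last inequality involves only rows outside $J$. Condition on those rows and average over the others. Each $x_i$ has density at most $\|g\|_\infty$ relative to $P$, so the remaining factors have mean at most

$$(\|g\|_\infty/\eta)^{|J|}\,(CN/|J|)^{|J|/2}.$$

For large $x_0$, these means multiplied by $\delta^{-|J|}$ sum over $J$ to at most $e^{\delta N/2}$. Hence (8) is at most $e^{N(B+\delta)}$ whp.

Finally, (5) gives

$$B\le\sup_{m\in\mathcal I}\Big[\Phi(|m|)-\tfrac12d\big(Q_{a^2m},\mu_{a^2|m|}\big)^2\Big]+C\delta\le\inf_{m\in\mathcal I}\Psi(m,\mu)+C(\delta+\eta).$$

Sum over the intervals, and take $\delta$ and $\eta$ small. ∎

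**Lemma 5.** *For each $\varepsilon>0$, whp every unit vector $v$ satisfies*

$$\hat I_1[v]\le c_N+\Psi(v\cdot\hat e,\nu_v)+3\varepsilon .$$

*Proof.* A bin pattern is a vector $z\in\mathbb Z^N$ listing the bin of each projection. On $\mathcal G$, only patterns with $|hz|\le C\sqrt N$ occur, and we restrict to these.

Let $\mu^z\in\mathcal M$ have the same bin masses as the histogram of $z$, with a $P$-density $f_z$ that is constant on each bin. The information of the pattern satisfies $e^{N\hat I(z)}=\prod_if_z(y_i)$ for all $y$ inside the cube of side $h$ centered at $hz$.

These patterns give only $e^{o(N)}$ different histograms. Indeed, their counts satisfy $\sum_bn_b(1+h^2b^2)\le CN$. For any $t>0$, the number of such sequences is at most

$$e^{tCN}\prod_b\big(1-e^{-t(1+h^2b^2)}\big)^{-1}=e^{tCN+O(1/h)},$$

and $1/h=o(N)$.

Consider

$$Y=\mathbf 1_{\mathcal G}\sum_ze^{N\hat I(z)}\int e^{-N\Psi(u\cdot\hat e,\mu^z)}\,\mathbf 1\{Su-hz\in\mathcal K\}\,d\sigma(u).$$

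If $v$ has pattern $z$, then every $u$ within distance $r$ of $v$ contributes. This cap has measure at least $r^De^{o(N)}$, and $d(\mu^z,\nu_v)\le h$. So on $\mathcal G$, for every $v$,

$$Y\ge r^D\exp\big\{N(\hat I_1[v]-\Psi(v\cdot\hat e,\nu_v))+o(N)\big\}. \tag{9}$$

By (7), the event $Su-hz\in\mathcal K$ forces

$$a\tilde Su+(1-\tau)\eta\zeta\in hz+\mathcal K'\quad\text{for some }\tau\in\mathcal T.$$

The Gaussian density of the left side changes by a factor $e^{o(N)}$ if its argument moves by $O(r\sqrt N)$, or if $\tau$ is replaced by zero. Therefore

$$\mathbb P_0(\mathcal G,\ Su-hz\in\mathcal K\mid\tilde S)\le e^{o(N)}\,Vh^{-N}\,\mathbb P_0(Su\text{ has pattern }z\mid\tilde S).$$

Multiply the last probability by $e^{N\hat I(z)}$ and sum over all $z$ with a given $\mu^z=\mu$. Writing $f=d\mu/dP$, the sum is at most

$$\mathbb E_0\Big[\prod_if(s_i\cdot u)\Bigm|\tilde S\Big]=\prod_iw^\mu(\tilde s_i\cdot u).$$

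Lemma 4 and the count of histograms give $\mathbb E_0[Y\mid\tilde S]\le r^De^{N(c_N+\varepsilon)+o(N)}$ whp. Combine this with (6) and (9). ∎

### 4.4 Lower bound on the objectives

We construct a direction whose projections fall in a sparse comb of bins. The density of the teeth will be proportional to $g$, approximately. This is what makes all orders $\alpha\le1$ reach the same value.

**Lemma 6.** *For $0<\alpha<1$ and $\varepsilon>0$, whp $\max_v\hat I_\alpha[v]\ge c_N+\Phi_*-C\varepsilon$.*

*Proof.* **Step 1: the comb.** Set aside

$$k=\Big\lceil\frac{25\,\varepsilon N}{(1-\gamma)\ln(1/h)}\Big\rceil$$

coordinates orthogonal to $\hat e$. They form an $N\times k$ standard Gaussian matrix $\Gamma$, independent of the rest of the data. In this proof $S$, $D$, $c_N$ and the objects of Section 4.2 refer to the remaining coordinates. Since $k=o(N)$, this leaves $\gamma$ unchanged. It lowers $c_N$ by at most $C\varepsilon$.

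We also shrink the cube in $\mathcal K$ by the factor $1-1/N$. Lemma 3 and (7) are unaffected.

Fix a large $\Lambda$, an integer $M\ge\Lambda\|g\|_\infty+1$, and then a small $\eta$. Let $\ell$ be the largest multiple of $h$ such that $p=M\ell\le\Lambda he^{c_N+\Phi_*}$. Then

$$p=(1+o(1))\,\Lambda he^{c_N+\Phi_*}=h^{1-\gamma+o(1)}\to0 .$$

Let $U=\{u:1-2\sqrt p\le|u|\le1-\sqrt p\}$, so that $|U|=|B_1|e^{o(N)}$. For $u\in U$ define

$$j_i(u)=\big\lfloor\Lambda\tilde g(\tilde s_i\cdot u/|u|)\big\rfloor+1,\qquad\mathcal N(u)=\{n\in\mathbb Z^N:(n_i\bmod M)<j_i(u)\text{ for all }i\}.$$

Apply Lemma 2 to $\tilde g$ and use the continuity of $I$. Whp,

$$W:=\int_U\prod_ij_i(u)\,du\ \ge\ |U|\max\big\{1,\ \Lambda^Ne^{N(\Phi_*-\varepsilon)}\big\}. \tag{10}$$

For an offset $y\in\mathbb R^N$, put

$$X(y)=\int_U\sum_{n\in\mathcal N(u)}\mathbf 1\{Su+y-\ell n\in\mathcal K\}\,du .$$

This function has period $p$ in each coordinate. Its integral over $[0,p)^N$ is $W|\mathcal K|$.

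**Step 2: the second moment.** The integral of $X^2$ over $[0,p)^N$ equals

$$\int_U\int_U\ \sum_{n\in\mathcal N(u)\cap[0,M)^N}\ \sum_{n'\in\mathcal N(u')}\big|\mathcal K\cap\big(\mathcal K+\ell(n'-n)+S(u-u')\big)\big|\,du'\,du .$$

Work on $\mathcal G$. Put $t=|u-u'|$ and $t_1=p/\ln(1/p)$, so that $r\ll t_1\ll\ell$.

If $t\le t_1$, a nonzero term requires $|n'-n|=o(\sqrt N)$. There are $e^{o(N)}$ such integer vectors. For each of them, the fiber bound of Lemma 3 shows that the integral over $u'$ is at most $|\mathcal K||B_r|e^{o(N)}$. These pairs contribute at most $WV|B_r|e^{o(N)}$.

If $t>t_1$, apply (7) in the direction $(u-u')/t$ to both copies of $\mathcal K$. Given $(\tilde S,S')$, the relative shift of the two copies of $\mathcal K'$ is Gaussian, with standard deviation at least $\eta t/2$ in each coordinate. Its density modulo $p$ is at most $(1/p+1/(\eta t))^N$. For fixed $n$, the sum over one residue class of $n'$ modulo $M$ therefore has conditional $\mathbb P_0$-mean at most

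$$e^{o(N)}\,V^2p^{-N}\big(1+p/(\eta t)\big)^N .$$

Pairs with $t\ge\sqrt p$ thus contribute at most $W^2V^2p^{-N}e^{o(N)}$ in mean. For $t_1<t<\sqrt p$, one factor $W$ is replaced by

$$|B_1|\,p^{D/2}M^N\big(1+\eta^{-1}\ln(1/p)\big)^N .$$

This is less than $|U|\le W$ for large $N$.

Now apply (6) to the contribution of $t>t_1$, and use the Cauchy-Schwarz inequality. Whp the fraction of $[0,p)^N$ on which $X>0$ is at least

$$e^{-\varepsilon N+o(N)}\min\Big\{1,\frac{WV}{|B_r|\,p^N}\Big\}\ge e^{-2\varepsilon N+o(N)}.$$

The last step uses (10) and the choice of $p$.

**Step 3: producing the offset.** If $X(y)>0$, there are $u\in U$, $n\in\mathcal N(u)$ and $v_0\in u+B_r$ with $|Sv_0+y-\ell n|_\infty\le(1-1/N)h/2$. Round the length of $v_0$ to a multiple of $N^{-4}$. The resulting vector $v_1$ satisfies

$$|v_1-u|\le2r,\qquad|Sv_1+y-\ell n|_\infty<h/2. \tag{11}$$

There are at most $N^4$ possible lengths. So for some length $R_0\in[1-3\sqrt p,\,1-\sqrt p/2]$, the periodic set $\mathcal O$ of offsets admitting a solution of (11) with $|v_1|=R_0$ has density at least $e^{-3\varepsilon N}$. Put $\kappa=\sqrt{1-R_0^2}$, and condition on everything except $\Gamma$.

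Choose a maximal set $\mathcal W$ of unit vectors in $\mathbb R^k$ whose pairwise angles have sine at least $p^{1/4}$. Comparing volumes of caps gives $|\mathcal W|\ge p^{-k/5}\ge e^{4\varepsilon N}$.

For distinct $w,w'\in\mathcal W$, the coordinates of $\kappa\Gamma w'$ given $\Gamma w$ are independent Gaussians with standard deviation at least $\sqrt p/2$. By Poisson summation, each has a density modulo $p$ within a factor $1\pm\beta$ of uniform, where $\beta=e^{-1/p}$. The same holds unconditionally. The second-moment inequality gives

$$\mathbb P\big(\kappa\Gamma w\in\mathcal O\text{ for some }w\in\mathcal W\big)\ge(1-o(1))\,e^{-5N\beta}. \tag{12}$$

If $\beta\le N^{-2}$, this tends to one. Otherwise we use the following consequence of the bounded-differences inequality [17]: two events at Hamming distance $t$ in $N$ independent rows have probabilities whose product is at most $e^{-t^2/N}$. Take $t=N\beta^{1/5}$. Since $N\beta^{2/5}-5N\beta\to\infty$, whp changing at most $t$ rows of $\Gamma$ puts it in the event in (12).

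In both cases we obtain a unit vector $v=(v_1,\kappa w)$ in the full stimulus space, within $o(1)$ of $u/|u|$. For all but $N\beta^{1/5}$ spikes, the projection on $v$ lies in the bin centered at $\ell n_i$.

**Step 4: the value of the objective.** Let $E_2$ be the union of the bins centered at $\ell n$, for $n\in\mathbb Z$. Let $E_1$ be the union of those with $(n\bmod M)\le\Lambda\tilde g(\ell n)+1$. Riemann sums give, for large $N$,

$$P(E_1)\le(\Lambda+4)h/p,\qquad P(E_2)\le2Mh/p .$$

The vector of projections on $v$ is within $C\eta\sqrt N$ of $\tilde Su/|u|$. Hence at most $C\eta N$ coordinates differ by more than $\sqrt\eta$. The Lipschitz constant of $\tilde g$ is at most that of $g$. For small $\eta$, the spikes therefore split into three groups: one projecting into $E_1$, one of fraction at most $C\eta$ projecting into $E_2$, and one of fraction at most $\beta^{1/5}$.

Subadditivity of $x^\alpha$ and Hölder's inequality give

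$$\sum_b\nu_v(b)^\alpha P(b)^{1-\alpha}\le P(E_1)^{1-\alpha}+(C\eta)^\alpha P(E_2)^{1-\alpha}+\beta^{\alpha/5}.$$

The last term is smaller than every power of $h$. With $\Lambda$ large and then $\eta$ small,

$$\hat I_\alpha[v]\ge\ln\frac p{\Lambda h}-\varepsilon=c_N+\Phi_*-\varepsilon-o(1).\qquad∎$$

### 4.5 Reconstruction errors

*Proof of Theorem 1.* Let $\alpha\le1$. Lemmas 5 and 6, with monotonicity in $\alpha$, give

$$\Phi_*-o(1)\le\hat I_\alpha[\hat v]-c_N\le\Psi(\hat v\cdot\hat e,\nu_{\hat v})+o(1)\le\Phi_*+o(1) \tag{13}$$

in probability. This proves (b). With $m=\hat v\cdot\hat e$, it also shows that $\Phi(|m|)\to\Phi_*$, which proves (a), and that $d\big(Q_m,(\nu_{\hat v})_{|m|}\big)\to0$.

Choose the sign so that $m\ge0$. Every limit point $\mu\in\mathcal M$ of $\nu_{\hat v}$ then satisfies $\mu_{q_*}=Q_{q_*}$. If $q_*>0$, comparing characteristic functions gives $\mu=Q$. This proves (c).

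Now let $1<\alpha\le\infty$, where $\hat I_\infty=\max_b\ln(\nu_v(b)/P(b))$. For $x$ in bin $b$,

$$\ln(1/P(b))=x^2/2+O\big(h|x|+\ln(1/h)\big). \tag{14}$$

Every occupied bin has $\nu_v(b)\ge1/N$. So, uniformly in $v$,

$$\hat I_\alpha[v]=\tfrac12\max_i(s_i\cdot v)^2+o(N).$$

Whp all $|s_i|^2$ equal $(1+o(1))D$. A maximizer is therefore within $o(1)$ of some $\pm s_i/|s_i|$. Since $\max_i|s_i\cdot\hat e|=O(\sqrt{\ln N})$ whp, its projection on $\hat e$ tends to zero. ∎

*Proof of the Corollary.* Put $\varphi(y)=e^{-y}f(e^y)$. The divergence is the $\nu_v$-average of $\varphi\big(\ln(\nu_v(b)/P(b))\big)$. Direct differentiation gives $\varphi'>0$ and $\varphi''/\varphi'=\alpha_f(e^y)-1$.

Jensen's inequality then places $\varphi^{-1}$ of the divergence between the objectives (3) of orders $\inf\alpha_f$ and $\sup\alpha_f$. The preceding proof applies to any objective lying between those two. ∎

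### 4.6 A finite set of stimuli

*Proof of Theorem 2.* The number of spikes satisfies $N/(T\bar p)\to1$. Given $N$, the spike-triggered stimuli have the law assumed above. Put $\Omega=\ln(1/\bar p)$.

The sets $\{s:s\cdot v\in\text{an interval}\}$ have VC dimension $O(D)$. The relative deviation inequalities [18, Section 5.1] show that whp, simultaneously for all of them,

$$|\hat P_v-P|\le\sqrt{\delta P}+\delta,\qquad\delta=C\,\frac DT\ln\frac TD=O(\bar p\,\Omega).$$

Call a bin *outer* if $P(b)<\bar p\,\Omega^2$. On all other bins, $\hat P_v/P\to1$ uniformly. By (14), the outer bins form two half-lines on which $x^2\ge(2-o(1))\Omega$. Their total $\hat P_v$-mass is at most $\bar p^{\,1-o(1)}$. Their total $\nu_v$-mass $\omega$ is $O(1/\Omega)$.

*Orders $\alpha\le1$.* We always have $\hat P_v(b)\ge N\nu_v(b)/T$. Using $\hat P_v$ therefore increases $\hat I_1[v]$ by at most

$$o(1)+\sum_{b\ \mathrm{outer}}\nu_v(b)\ln\frac{2\Omega^2}{\nu_v(b)}\le o(1)+\omega\ln\frac{C\Omega^2}{h\omega^2}=o(1).$$

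The middle step is the log-sum inequality with weights $h/(1+h^2b^2)$, followed by Jensen's inequality and the second-moment bound. So Lemma 5 still holds.

For $\alpha<1$, Hölder's inequality bounds the contribution of the outer bins to $\sum\nu_v^\alpha\hat P_v^{1-\alpha}$ by $\bar p^{\,1-\alpha-o(1)}$. This is smaller than every power of $h$. So Lemma 6 still holds, and (13) follows as before.

*Orders $\alpha>1$.* An equivalent objective is

$$F[v]=\sum_b\nu_v(b)\Big(\frac{N\nu_v(b)}{T\hat P_v(b)}\Big)^{\alpha-1}.$$

The ratio in parentheses is the fraction of stimuli in the bin that elicited a spike. Fix a small $\varepsilon>0$, and let $n(v)$ count the spikes with $(s_i\cdot v)^2\ge2(1-\varepsilon)\Omega$. For all other spikes the ratio is at most $\bar p^{\,\varepsilon-o(1)}$. Hence

$$F[v]\le n(v)/N+o(1/\Omega).$$

Put $n_0=\lfloor(1-\varepsilon)D/(2\Omega)\rfloor$, so that $n_0\to\infty$ and $n_0=o(N)$. There are $e^{o(N)}$ sets $J$ of at most $n_0$ rows. By a union bound, whp all of them have $|S_J\hat e|=o(\sqrt N)$, and all singular values of $S_J$ equal $(1+o(1))\sqrt D$.

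In particular, some unit vector in the span of the first $n_0$ rows gives them a common projection $x$ with $x^2\ge2(1+\varepsilon)\Omega$. The stimuli that elicited no spike are independent of this vector. The expected number of them in the same bin is at most $N\bar p^{\,\varepsilon-o(1)}=o(n_0)$.

Thus $\max F\ge(1-o(1))n_0/N$, and so $n(\hat v)\ge(1-o(1))n_0$. For some set $J$ of at most $n_0$ rows,

$$\big((1-\varepsilon)^2-o(1)\big)D\le|S_J\hat v|^2\le\big(1-(\hat v\cdot\hat e)^2+o(1)\big)D .$$

Since $\varepsilon$ is arbitrary, $\hat v\cdot\hat e\to0$. ∎

## 5 Conclusions

We compared all Rényi objectives for one relevant dimension, Gaussian stimuli and fine equal bins, with $D/N$ tending to a limit in $(0,1)$. Information is the highest order whose global maximizer retains a projection on the true dimension. It has the accuracy of a single posterior draw. In this limit, neither lower orders nor the non-polynomial divergences in the Corollary improve on it. Least squares, which is nearly as accurate in large-sample comparisons, fails because a vanishing fraction of spikes with extreme projections dominates its value.

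These are asymptotic statements about global maximizers, and we have not obtained rates of convergence. They do not conflict with the simulations of [5], which used natural stimuli, 16 to 64 bins, monitoring on test data and averaging of several estimates. They do show that some restriction on the search, or on the resolution, or some further processing is needed to reach the optimal error when $q_*>0$. The corresponding errors for a fixed number of bins, for several relevant dimensions and for natural stimuli are not determined here.
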